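# Linear Convergence of SQP with Gradient Sampling at Minimizers of Generic Tame Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish a rate of convergence for the SQP-GS algorithm of Curtis and Overton for nonconvex, nonsmooth optimization with inequality constraints. The problem functions are assumed to be locally Lipschitz and tame, for instance semialgebraic. The conditions on the algorithm are met by its published parameter choices. For almost every linear perturbation of the objective and shift of the constraints, the following holds with probability one. A bounded run either has an infeasible stationary cluster point, or its penalty parameter becomes constant and its iterates converge to a KKT point. In the second case the convergence is R-linear, with every iteration counted, whenever the limit is a local minimizer. If the functions are Clarke regular, it is R-linear whatever the limit. The result includes unconstrained gradient sampling with equal reduction factors for the radius and the tolerance. The rate constant depends on the problem and is not estimated.

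**Key words.** nonsmooth optimization, gradient sampling, sequential quadratic programming, linear convergence, o-minimal structures

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C30, 90C55

## 1. Introduction

This paper concerns the speed at which gradient sampling (GS) solves the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

when $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz but need not be smooth or convex.

The GS method of Burke, Lewis, and Overton [3], refined by Kiwiel [16], computes search directions from gradients at random points within a radius $\epsilon$ of the iterate. Curtis and Overton [5] combined it with sequential quadratic programming (SQP). Their method, SQP-GS, samples each function independently, minimizes a model of an $\ell_1$ penalty function, and reduces $\epsilon$ when the predicted decrease falls below a multiple of $\epsilon^2$. The guarantees in these papers concern the stationarity of cluster points. They do not explain the rapid convergence reported in [5, section 5].

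We show that linear convergence is typical. Suppose that $f$ and $c$ are tame, and embed (1.1) in the family

$$\min_x\ f(x)-w^Tx\quad\text{s.t.}\quad c(x)-b\le 0. \tag{1.2}$$

For almost every $(w,b)$, Theorem 3.3 shows that, with probability one, a bounded run with no infeasible stationary cluster point converges to a Karush–Kuhn–Tucker (KKT) point. If this point is a local minimizer, or if the functions are Clarke regular, accuracy $\tau$ is reached after $O(\log(1/\tau))$ iterations and gradient evaluations. We assume no convexity, max structure, or constraint qualification, and we add no step to the algorithm.

The main difficulty is that the algorithm maintains only one radius. Near a typical solution, the functions are smooth along a manifold $S$ and have kinks across it. Suppose that the iterate is at distance $t$ from $S$, with $\epsilon^2\ll t\ll\epsilon$. A sample that surrounds $S$ produces a nearly tangential step, which does little to remove an error of order $t$. Removing that error seems to require a sample of radius about $t$.

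However, the functions are nearly conical across $S$. The sampling ball therefore contains a magnified copy of a neighborhood of the iterate of size comparable to $t$, and the copy fills a fixed fraction of the ball. With probability bounded away from zero, a sample of radius $\epsilon$ thus acts as a sample of the smaller radius, however small $t/\epsilon$ is.

The closest earlier result for GS is due to Helou, Santos, and Simões [15]; see also [2, section 3.2]. For unconstrained finite max functions and suitable parameters, they obtain a linear decrease on iterations with good samples. Gebken [11] bounds the distance to a minimizer in terms of the radius and the stationarity tolerance. For generic unconstrained semialgebraic problems, Davis and Jiang [7] designed a different method, which searches over radii and locally needs $O(\log^3(1/\tau))$ function and gradient evaluations. Their constants have no explicit dependence on the dimension, a property we do not claim. Our division into two cases in Lemma 4.6 is modeled on their normal and tangent regions.

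Growth conditions for Goldstein subgradients are studied in [17, 18]. The second of these papers also records that the observed linear convergence of simple Goldstein-type methods lacks a general explanation. Other algorithms converge rapidly on max-type or piecewise smooth objectives [12, 14, 22]. For general Lipschitz constraints, Grimmer and Jia [13] prove a sublinear complexity bound for a Goldstein-type method.

Section 2 recalls the algorithm. Section 3 states the main theorem and proves the global facts it needs. Section 4 establishes the rate at nondegenerate points, and section 5 shows that nondegeneracy is generic. Section 6 discusses the limits of the result.

## 2. SQP with GS

We write $c^0:=f$ and $a_+:=\max\{a,0\}$, and we denote closed Euclidean balls by $\mathbb B(x,\epsilon)$. The Clarke subdifferential [4] is $\partial$, and

$$\partial_\epsilon c^j(x):=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\epsilon)}\partial c^j(y).$$

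Let $\mathcal D^j$ be the open set of points near which $c^j$ is $C^1$, and let $\mathcal D:=\bigcap_{j=0}^m\mathcal D^j$.

### 2.1. Search direction calculation

The penalty function is

$$\phi_\rho:=\rho f+v,\qquad v(x):=\sum_{j=1}^m c^j(x)_+ .$$

Consider a point $x$, a symmetric matrix $H\succ0$, and nonempty compact convex sets $G^0,\dots,G^m$ with support functions $\sigma_j(d):=\max_{g\in G^j}g^Td$. The change in $\phi_\rho$ is modeled by

$$\ell(d):=\rho\sigma_0(d)+\sum_{j=1}^m\big[(c^j(x)+\sigma_j(d))_+-c^j(x)_+\big].$$

The search direction is the unique solution of

$$\min_d\ \ell(d)+\tfrac12d^THd. \tag{2.1}$$

We denote the optimal value by $-\Delta$, so that $\Delta\ge0$. When the $G^j$ are convex hulls of sampled gradients, (2.1) is the subproblem of [5], and $\Delta$ is its model reduction.

### 2.2. Algorithm description

**Algorithm 2.1 (SQP-GS [5]).** Fix $\epsilon_0,\rho_0,\theta_0,\nu>0$, constants $\eta,\gamma,\beta_\epsilon,\beta_\rho,\beta_\theta\in(0,1)$, sample sizes $p_0,\dots,p_m$, and $x_0\in\mathcal D$. For $k=0,1,\dots$, perform the following steps. Quantities that are not updated keep their values.

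1. *Sampling.* Choose $H_k$. For each $j$, draw $p_j$ points uniformly from $\mathbb B(x_k,\epsilon_k)$, all draws being independent. Let $G^j$ be the convex hull of the gradients of $c^j$ at these points and at $x_k$.
2. *Direction.* Compute $d_k$ and $\Delta_k$ from (2.1).
3. *Null iteration.* If $\Delta_k\le\nu\epsilon_k^2$, set $\epsilon_{k+1}=\beta_\epsilon\epsilon_k$ and skip step 4. In this case also set $\theta_{k+1}=\beta_\theta\theta_k$ if $v(x_k)\le\theta_k$, and $\rho_{k+1}=\beta_\rho\rho_k$ otherwise.
4. *Line search.* Let $\alpha_k$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$\phi_{\rho_k}(x_{k+1})<\phi_{\rho_k}(x_k)-\eta\alpha_k\Delta_k. \tag{2.2}$$
If this point is not in $\mathcal D$, move it by at most $\min\{\alpha_k,\epsilon_k\}\|d_k\|$ to a point of $\mathcal D$ that satisfies (2.2).

We make (2.2) strict so that the last operation is always possible. The proofs also apply to the weak inequality used in [5], provided the iterates are defined.

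## 3. Global convergence

The following two assumptions are in force throughout.

**Assumption 3.1.** The functions $c^0,\dots,c^m$ are locally Lipschitz and *tame*, that is, definable in a common o-minimal structure on the real field.

The reader may take "definable" to mean "semialgebraic." We use the standard monotonicity, cell decomposition, definable choice, and dimension theorems [8, 9]. In particular, each $\mathcal D^j$ has full measure. Put

$$n_j:=\max_x\dim\partial c^j(x)\le n .$$

**Assumption 3.2.**

1. There are constants $\overline\xi\ge\underline\xi>0$ such that each $H_k$ is symmetric and $\underline\xi I\preceq H_k\preceq\overline\xi I$. All choices are measurable functions of the past. In particular, $H_k$ is chosen before the $k$th sample.
2. If $n_j>0$, then $p_j\ge n_j+1$.
3. $\beta_\theta>\beta_\epsilon^2$.

The implementation in [5] uses safeguarded quasi-Newton matrices built from earlier iterations, with $\beta_\theta=0.8$ and $\beta_\epsilon=0.5$. Item 2 holds when $p_j\ge n+1$. It also allows two economies proposed without proof in [5, section 4]: no samples for a smooth function, and $2\tilde n$ samples for a function of $\tilde n$ variables.

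A tame Lipschitz function has directional derivatives. For $h^j:=(c^j)'(x;\cdot)$, let $R^j(x)$ be the closure of the set of gradients of $h^j$ at points near which $h^j$ is $C^1$. Then

$$\partial^\diamond c^j(x):=\operatorname{conv}R^j(x)=\partial h^j(0)\subset\partial c^j(x)$$

is the Michel–Penot subdifferential [20]. The inclusion is an equality if $c^j$ or $-c^j$ is Clarke regular, or if $c^j$ is piecewise affine.

A feasible point $x$ with active set $A$ is a *KKT point* if

$$0\in\partial f(x)+\sum_{j\in A}\mu^j\partial c^j(x)\quad\text{for some }\mu\ge0.$$

It is an *MP-KKT point* if this holds with $\partial^\diamond$ in place of $\partial$. An infeasible point $x$ is *stationary* if $0\in\sum_{j\ge1}\lambda^j\partial c^j(x)$ for some $\lambda\in[0,1]^m$ with $\lambda^jc^j(x)=c^j(x)_+$ for all $j\ge1$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is a Lebesgue null set in $\mathbb R^n\times\mathbb R^m$, depending only on $f,c,\rho_0,\beta_\rho$, such that the following holds for every $(w,b)$ outside it. Apply Algorithm 2.1 to (1.2) from any $x_0\in\mathcal D$. With probability one, if $\{x_k\}$ is bounded, then one of two cases occurs.*

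(a) *We have $\rho_k\to0$, and $\{x_k\}$ has an infeasible stationary cluster point.*

(b) *We have $\rho_k=\rho_*>0$ for all large $k$, and $\{x_k\}$ converges to a KKT point $\bar x$. If $\bar x$ is an MP-KKT point, then*
$$\|x_k-\bar x\|+\epsilon_k=O(q^k), \tag{3.1}$$
*where $q\in(0,1)$ depends only on the problem, the constants of the algorithm, and $(\bar x,\rho_*)$.*

*In case* (b), *the limit is an MP-KKT point whenever it is a local minimizer. It is always an MP-KKT point if each problem function is Clarke regular, the negative of a Clarke regular function, or piecewise affine.*

The constant implicit in (3.1) may depend on the run. If the constraints of (1.2) are convex and consistent, case (a) cannot occur.

With $m=0$, $\rho_0=1$, and $H_k=I$, we have $\Delta_k=\frac12\|d_k\|^2$. Algorithm 2.1 is then the nonnormalized GS method [16, section 4.1], with an Armijo constant below $1/2$ and equal reduction factors for the radius and the tolerance.

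**Corollary 3.4.** *Let $f$ be tame and locally Lipschitz, and apply this GS method to $f(x)-w^Tx$. For almost every $w$, with probability one, bounded iterates converge to a Clarke stationary point. The convergence is R-linear if the limit is a local minimizer or if $f$ is Clarke regular.*

Theorem 3.3 is proved at the end of section 5. Until that section we absorb $(w,b)$ into $f$ and $c$. We begin with the subproblem.

**Lemma 3.5.** *A vector $d$ solves (2.1) if and only if there are $g^j\in G^j$ with $(g^j)^Td=\sigma_j(d)$, and multipliers $\lambda^0=\rho$ and $\lambda^1,\dots,\lambda^m\in[0,1]$, such that*

$$Hd=-\sum_{j=0}^m\lambda^jg^j,\qquad \lambda^j\big(c^j(x)+\sigma_j(d)\big)=\big(c^j(x)+\sigma_j(d)\big)_+\quad(j\ge1). \tag{3.2}$$

*In that case $\ell(\alpha d)\le-\alpha\Delta$ for $\alpha\in[0,1]$, and*

$$\Delta=\tfrac12d^THd+\sum_{j=1}^m\big(c^j(x)_+-\lambda^jc^j(x)\big). \tag{3.3}$$

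*The $j$th summand is at least $\min\{\lambda^j,1-\lambda^j\}|c^j(x)|$. The pair $(d,\Delta)$ depends continuously on $x$, $H$, and the sets $G^j$ in the Hausdorff metric. It is unchanged if each $G^j$ is replaced by a compact convex subset containing $g^j$.*

*Proof.* Condition (3.2) says that zero is a subgradient of the objective of (2.1). Substituting it into $\ell(d)$ gives (3.3). Since $\ell$ is convex and $\ell(0)=0$, we have $\ell(\alpha d)\le\alpha\ell(d)\le-\alpha\Delta$. Continuity follows from strong convexity and locally uniform convergence of the objectives. The replacement of the sets preserves (3.2) and (3.3). ∎

The sum in (3.3) does not appear in [5, Lemma 3.6]. We need it to control the constraint values.

Because $\nabla c^j(x_k)\in G^j$, the penalty function changes by at most $\ell(\alpha d_k)+o(\alpha)$ along $\alpha d_k$. Hence the line search terminates. With $C_0:=(8/\underline\xi)^{1/2}$, we also have $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|\le C_0\alpha_k\sqrt{\Delta_k}$. Every iteration therefore satisfies

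$$\phi_{\rho_k}(x_k)-\phi_{\rho_k}(x_{k+1})\ \ge\ \frac{\eta}{C_0}\sqrt{\Delta_k}\,\|x_{k+1}-x_k\|\ \ge\ \frac{\eta}{C_0^2}\|x_{k+1}-x_k\|^2. \tag{3.4}$$

For fixed $\rho$, a *state* is a triple $(x,\epsilon,H)$ with $x\in\mathcal D$, $\epsilon>0$, and $H$ as in Assumption 3.2. We shall study one iteration from each member of a sequence of states $(x_i,\epsilon_i,H_i)$. These states need not come from a run of the algorithm.

Call a vector $g$ *visible* for $c^j$ along such a sequence if, for $y$ uniform in $\mathbb B(x_i,\epsilon_i)$,

$$\liminf_i\ \mathbb P\big(\|\nabla c^j(y)-g\|\le\zeta\big)>0\quad\text{for every }\zeta>0.$$

We also use the rescaled functions

$$c^j[y,r](u):=\frac{c^j(y+ru)-c^j(y)}{r}.$$

**Lemma 3.6.** *Suppose that $x_i\to x_*$, $H_i\to H_*$, and $\nabla c^j(x_i)\to g_*^j$ for all $j$. Let $V^j\subset\partial c^j(x_*)$ be nonempty compact sets of visible vectors, and put $K^j:=\operatorname{conv}(V^j\cup\{g_*^j\})$. Let $(d_*,\Delta_*)$ be given by (2.1) with data $x_*,H_*,K^0,\dots,K^m$.*

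(a) *For each $\zeta>0$, the pair $(d,\Delta)$ computed from state $i$ satisfies*
$$\liminf_i\ \mathbb P\big(\|d-d_*\|+|\Delta-\Delta_*|\le\zeta\big)>0.$$

(b) *Suppose also that $\Delta_*>0$, that $0<s_i\to0$, and that for some $\delta>0$*
$$\limsup_i\ c^j[x_i,s_i](u)\le\max_{g\in K^j}g^Tu\qquad(\|u\|\le\delta) \tag{3.5}$$
*for $j=0$ and for every $j\ge1$ with $c^j(x_*)\ge0$. Then there is $\kappa>0$ such that, for all large $i$, with probability at least $\kappa$ the iteration is null or reduces $\phi_\rho$ by at least $\kappa s_i$.*

*Proof.* (a) Take $g^j\in K^j$ as in Lemma 3.5. By Carathéodory's theorem,

$$g^j\in\hat K^j:=\operatorname{conv}(Y^j\cup\{g_*^j\})$$

for some nonempty $Y^j\subset V^j$ with at most $n_j+1$ elements. The sets $\hat K^j$ give the same pair $(d_*,\Delta_*)$.

Assign to each sample of $c^j$ a target in $Y^j$, using every target. By visibility and independence, all sampled gradients fall within any prescribed distance of their targets with probability bounded away from zero. Then $G^j$ is correspondingly close to $\hat K^j$. If $p_j=0$, then $\hat K^j=\{g_*^j\}$ and closeness is automatic. The claim follows from the continuity in Lemma 3.5.

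(b) Since $\Delta_*>0$, we have $d_*\ne0$. Put $a:=\delta/\|d_*\|$. The rescaled functions have a common Lipschitz constant, so (3.5) holds uniformly in $u$.

For large $i$, a constraint with $c^j(x_*)<0$ contributes nothing to the change in $\phi_\rho$ over a step of length $O(s_i)$. A constraint with $c^j(x_*)>0$ contributes its increment. One with $c^j(x_*)=0$ contributes at most the positive part of its increment. Writing $\ell_*$ for the limiting model, we obtain

$$\limsup_i\ \sup_{\alpha\in[\gamma as_i,\,as_i]}\frac{\phi_\rho(x_i+\alpha d_*)-\phi_\rho(x_i)}{\alpha}\ \le\ \ell_*'(0;d_*)\ \le\ -\Delta_*.$$

Take $\zeta$ small in (a). As $\eta<1$ and $\phi_\rho$ is locally Lipschitz, on that event and for large $i$ we have $\Delta\ge\Delta_*/2$, and every $\alpha\in[\gamma as_i,as_i]$ passes the test (2.2) along $d$. This interval contains a trial step size. Unless the iteration is null, the reduction is thus at least $\eta\gamma as_i\Delta_*/2$. ∎

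**Lemma 3.7.** *With probability one, if $\{x_k\}$ is bounded, then the set $\mathcal K$ of null iterations is infinite.*

*Proof.* Fix $\epsilon$, $\rho$, and a closed ball $X$. We claim that, for some $\kappa>0$, an iteration from any state with $x\in X$ and radius $\epsilon$ is, with probability at least $\kappa$, either null or one that reduces $\phi_\rho$ by at least $\kappa$.

Otherwise, choose states violating this statement for $\kappa=1/i$. Pass to a subsequence along which the limits in Lemma 3.6 exist. Let $V^j$ consist of all limits of $\nabla c^j(y)$ as $y\to x_*$ in $\mathcal D^j$. These vectors are visible, because $\nabla c^j$ is continuous on the open set $\mathcal D^j$ and the radius is fixed. Moreover $K^j=\partial c^j(x_*)$.

If $\Delta_*=0$, Lemma 3.6(a) bounds the probability of a null iteration away from zero. If $\Delta_*>0$, then (3.5) holds with $s_i=i^{-1/2}$ by the definition of the Clarke directional derivative, and Lemma 3.6(b) applies. Both conclusions contradict the choice of the states.

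By the claim and the conditional Borel–Cantelli lemma, the event that $\epsilon_k=\epsilon$, $\rho_k=\rho$, and $x_k\in X$ for all large $k$ has probability zero, since $\phi_\rho$ is bounded below on $X$. Countably many such events cover the bounded runs with $\mathcal K$ finite. ∎

## 4. Local convergence

In this section we fix $\rho$ and write $\phi:=\phi_\rho$. For an embedded manifold $S$, let $T(z)$ and $N(z)$ be the tangent and normal spaces at $z$, and let $\nabla_S$ denote the gradient along $S$. The orthogonal projection onto a subspace $W$ is $P_W$. The letter $C$ denotes constants that may change from line to line.

**Definition 4.1.** A $C^2$ manifold $S$ is *adapted* to $c^j$ at $\bar x\in S$ if $c^j|_S$ is $C^2$ and the following hold.

- **(A1)** For $z\in S$ and $y\in\mathbb R^n$ near $\bar x$, every $g\in\partial c^j(y)$ satisfies $\|P_{T(z)}g-\nabla_Sc^j(z)\|\le C\|y-z\|$.
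- **(A2)** For every $u$, we have $c^j[z,t](u)\to h^j(u):=(c^j)'(\bar x;u)$ as $z\to\bar x$ in $S$ and $t\downarrow0$.

Condition (A1) is the Verdier-type projection estimate of [1, 6]. Condition (A2) expresses the conical shape described in the introduction.

**Definition 4.2.** Let $\bar x$ be feasible with active set $A$, and put $J:=\{0\}\cup A$. The point $\bar x$ is *nondegenerate for $\phi_\rho$* if there are a manifold $S$, adapted at $\bar x$ to each $c^j$ with $j\in J$, and multipliers $\bar\lambda^0=\rho$ and $\bar\lambda^j\in(0,1)$ for $j\in A$, such that the following hold.

- **(N1)** The vectors $\nabla_Sc^j(\bar x)$, $j\in A$, are linearly independent, and $\sum_J\bar\lambda^j\nabla_Sc^j(\bar x)=0$. For $z\in S$ near $\bar x$ and $\lambda$ near $\bar\lambda$ with $\lambda^0=\rho$,
$$\|z-\bar x\|+\|\lambda-\bar\lambda\|\le C\Big(\Big\|\sum_J\lambda^j\nabla_Sc^j(z)\Big\|+\|c^A(z)\|\Big).$$
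- **(N2)** There is $\delta\in(0,1]$ such that $\|\sum_J\bar\lambda^jg^j\|\ge\delta$ whenever $x\notin S$ is near $\bar x$ and $g^j\in\partial_{\delta\operatorname{dist}(x,S)}c^j(x)$ for $j\in J$.

Write $T:=T(\bar x)$ and $N:=N(\bar x)$. The point is *strictly nondegenerate* if the following also holds.

- **(N3)** There are sets $Y^j\subset R^j(\bar x)$, $j\in J$, with at most $n_j+1$ elements each, such that $P_N\sum_J\bar\lambda^j\operatorname{conv}Y^j$ is a neighborhood of $0$ in $N$.

For $C^2$ data one can take $S=\mathbb R^n$. The conditions then hold at any KKT point with independent active gradients, strict complementarity, and a nonsingular reduced Hessian, provided $\rho$ is small enough.

**Theorem 4.3.** *Let $\bar x$ be nondegenerate for $\phi_\rho$. Consider the event that $\rho_k=\rho$ for all large $k$, that $\mathcal K$ is infinite, and that $\bar x$ is a cluster point of $\{x_k\}_{k\in\mathcal K}$. On this event $x_k\to\bar x$. If $\bar x$ is strictly nondegenerate, there is a deterministic $q\in(0,1)$ such that (3.1) holds almost surely on this event.*

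The first ingredient is an error bound that holds for every sample. It shows in particular that, at null iterations near $\bar x$, a multiple of the radius bounds the distance to $\bar x$.

**Lemma 4.4.** *Let $\bar x$ be nondegenerate. There are $C,\delta_1>0$ such that, for every state and sample with $\max\{\|x-\bar x\|,\epsilon,\Delta\}\le\delta_1$, the multipliers in (3.2) vanish outside $J$, and*

$$\|c^A(x)\|\le C\Delta,\qquad \|x-\bar x\|+\|\lambda^J-\bar\lambda\|\le C(\epsilon+\sqrt\Delta).$$

*Proof.* Here $o(1)$ refers to $\delta_1\to0$. By (3.3), $\|d\|\le C\sqrt\Delta=o(1)$. For $j\notin J$ it follows that $c^j(x)+\sigma_j(d)<0$, so $\lambda^j=0$.

By (A1), $P_Tg^j=\nabla_Sc^j(\bar x)+o(1)$ for $j\in J$. Projecting (3.2) onto $T$ and using linear independence gives $\lambda^J=\bar\lambda+o(1)$. The active constraint multipliers are therefore bounded away from $0$ and $1$, and (3.3) gives the first estimate.

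We also obtain $\sum_J\bar\lambda^jg^j=o(1)$. Since $g^j\in\partial_\epsilon c^j(x)$, condition (N2) forces $\operatorname{dist}(x,S)\le\epsilon/\delta$. Let $z$ be a nearest point of $S$ to $x$. All sample points lie within $C\epsilon$ of $z$, so (A1) and (3.2) give

$$\Big\|\sum_J\lambda^j\nabla_Sc^j(z)\Big\|\le C(\|d\|+\epsilon).$$

Also $\|c^A(z)\|\le C(\Delta+\epsilon)$. The second estimate now follows from (N1). ∎

The second ingredient converts convergence of rescaled functions into information about sampled gradients. It relies on tameness.

**Lemma 4.5.** *Let $\{y_i\}$ be bounded, let $0<r_i\to0$, and let $B$ be a closed ball centered at $0$. Along a subsequence, $c^j[y_i,r_i]$ converges uniformly on $B$ to a Lipschitz function $\psi$. Along any such subsequence, the essential range $V$ of $\nabla\psi$ on $B$ has the following properties.*

(a) *For $u\in B$, we have $\psi(u)\le\max_{g\in V}g^Tu$.*

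(b) *For $g\in V$ and $\zeta>0$, the fraction of $y_i+r_iB$ on which $\|\nabla c^j-g\|\le\zeta$ has a positive lower limit.*

*Proof.* The subsequence exists by the Arzelà–Ascoli theorem. The set $V$ is nonempty and compact, and $\nabla\psi\in V$ almost everywhere. Integrating along almost every segment parallel to $u$, and using continuity and $\psi(0)=0$, gives (a).

Extend $\nabla c^j$ by zero outside $\mathcal D^j$. Its components are definable and locally bounded. By the monotonicity theorem with parameters, each line parallel to a coordinate axis splits into a uniformly bounded number of points and intervals on which these components are monotone. Their variations along such lines are thus uniformly bounded in any bounded region.

Rescaling the argument does not change these variations. The gradients $u\mapsto\nabla c^j(y_i+r_iu)$ are therefore bounded in $BV(\operatorname{int}B)$, and hence precompact in $L^1(B)$. Every limit is the weak gradient of $\psi$. So the gradients converge to $\nabla\psi$ in measure, which gives (b). ∎

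The next lemma is the core of the argument.

**Lemma 4.6.** *Let $\bar x$ be strictly nondegenerate and let $M>0$. There is $\kappa\in(0,1)$ with the following property. From every state satisfying*

$$\|x-\bar x\|\le\kappa,\qquad\epsilon\le\kappa,\qquad0\le\phi(x)-\phi(\bar x)\le M\epsilon, \tag{4.1}$$

*with probability at least $\kappa$ the iteration is null or reduces $\phi$ by at least $\kappa\Lambda$, where*

$$\Lambda:=\phi(x)-\phi(\bar x)+\epsilon^2 .$$

*Proof.* Otherwise there are states $(x_i,\epsilon_i,H_i)$ violating the statement for $\kappa=1/i$. Then $x_i\to\bar x$, $\epsilon_i\to0$, and $0<\Lambda_i\le(M+1)\epsilon_i$. To reach a contradiction, it suffices to prove the conclusion with one fixed $\kappa>0$ along a subsequence.

Let $z_i$ be a nearest point of $S$ to $x_i$, and put $t_i:=\|x_i-z_i\|$. Passing to a subsequence, we may assume that $H_i$ and all $\nabla c^j(x_i)$ converge, and that one of the following two cases holds.

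*Case 1: $t_i/\Lambda_i$ is bounded away from zero.*

Put $s_i:=\min\{t_i,\epsilon_i\}$. Then $s_i/\Lambda_i$ is also bounded away from zero, so it suffices to verify the hypotheses of Lemma 3.6(b).

Take $\delta$ from (N2) and $B:=\mathbb B(0,\delta)$. We may assume that $c^j[x_i,s_i]\to\psi^j$ uniformly on $B$ for all $j$. We may also assume that $s_i/\epsilon_i$ is either bounded away from zero or tends to zero.

In the first situation, let $V^j$ be the essential range of $\nabla\psi^j$. The ball $x_i+s_iB$ fills a fraction of the sampling ball that is bounded away from zero. By Lemma 4.5(b), the elements of $V^j$ are visible.

In the second situation, $s_i=t_i$ for large $i$. We may assume that $u_i:=(x_i-z_i)/t_i\to\bar u$. Set

$$r_i:=\epsilon_i/2,\qquad y_i:=z_i+r_iu_i.$$

For large $i$, the ball $y_i+r_iB$ lies in the sampling ball and fills the fraction $(\delta/2)^n$ of it. Pass to a subsequence along which $c^j[y_i,r_i]\to\tilde\psi^j$ uniformly on $B$, and let $V^j$ be the essential range of $\nabla\tilde\psi^j$. Its elements are visible. For $j\in J$, we apply (A2) at the two scales $t_i$ and $r_i$ to get

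$$\psi^j(u)=h^j(\bar u+u)-h^j(\bar u)=\tilde\psi^j(u)\qquad(u\in B).$$

In both situations, then, each $V^j$ is a subset of $\partial c^j(\bar x)$ consisting of visible vectors, and for $j\in J$ it is the essential range of $\nabla\psi^j$. Lemma 4.5(a) gives (3.5).

It remains to show that $\Delta_*>0$. For $j\in J$, Lemma 4.5(b) shows that every element of $K^j$ is a limit of elements of $\partial_{\delta t_i}c^j(x_i)$. Hence (N2) gives

$$0\notin\sum_J\bar\lambda^jK^j. \tag{4.2}$$

If $\Delta_*=0$, then $d_*=0$, and (3.2) gives $\sum_J\lambda^jg^j=0$ with $g^j\in K^j$. Projecting onto $T$ and using (A1) and (N1) yields $\lambda^J=\bar\lambda$. This contradicts (4.2), and Case 1 is complete.

*Case 2: $t_i/\Lambda_i\to0$.*

Here $t_i/\epsilon_i\to0$. By (N3) and continuity, there are $\omega,\zeta>0$ such that

$$\sum_J\lambda^j\sigma_j(u)\ge\omega\|u\|\qquad(u\in N(z)) \tag{4.3}$$

whenever $z\in S$ is within $\zeta$ of $\bar x$, $\lambda^J$ is within $\zeta$ of $\bar\lambda$, and every point of $Y^j$ is within $\zeta$ of $G^j$ for $j\in J$.

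Let $\tau\in(0,1/2]$ be a constant to be chosen. For large $i$ we have $t_i\le\tau\epsilon_i$, so $\mathbb B(z_i,\tau\epsilon_i)$ lies in the sampling ball. Let $\mathcal E_i$ be the event that, for every $j\in J$:

- all sample points for $c^j$ lie in $\mathbb B(z_i,\tau\epsilon_i)$;
- every point of $Y^j$ is within $\zeta$ of $G^j$.

By (A2), $c^j[z_i,\tau\epsilon_i]\to h^j$ uniformly on the unit ball. By homogeneity, the essential range of $\nabla h^j$ on that ball is $R^j(\bar x)$. Lemma 4.5(b) and independence give $\liminf_i\mathbb P(\mathcal E_i)>0$. For a function with $p_j=0$, the two requirements hold automatically for large $i$.

Consider a sample in $\mathcal E_i$ for which the iteration is not null, and drop the index $i$. Then

$$\epsilon^2+\|d\|^2\le C\Delta. \tag{4.4}$$

Below, the constants $C$ are independent of $\tau$, and $o(1)$ refers to $i\to\infty$, uniformly over these samples.

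Put $a^j:=\nabla_Sc^j(z)$ and $d^\perp:=P_{N(z)}d$. For $j\in J$ and $g\in G^j$, condition (A1) gives

$$\big|g^Td-(a^j)^Td-g^Td^\perp\big|\le C\tau\epsilon\|d\|. \tag{4.5}$$

We first check that Lemma 4.4 applies. The inactive constraints contribute nonnegative terms to $\ell$, and $a_+\ge\bar\lambda^ja$ for $j\in A$. Using (4.3), (4.5), and $\sum_J\bar\lambda^ja^j\to0$, we get

$$\ell(d)\ge\sum_J\bar\lambda^j\sigma_j(d)-\|c^A(x)\|_1\ge-o(1)\|d\|-o(1).$$

Thus $\Delta\le o(1)\|d\|+o(1)-\frac12\underline\xi\|d\|^2$, so $\Delta\to0$ and $d\to0$. By Lemma 4.4, the multipliers vanish outside $J$, and $\lambda^J\to\bar\lambda$.

Next we show that $d$ is nearly tangent to $S$. The vector $g^j$ in (3.2) maximizes $g^Td$ over $G^j$, so (4.5) gives

$$\sigma_j(d^\perp)\le(g^j)^Td^\perp+C\tau\epsilon\|d\|.$$

Multiply by $\lambda^j$, sum over $J$, and use (3.2) and (4.3). The result is

$$\omega\|d^\perp\|\le\overline\xi\,\|d\|\,\|d^\perp\|+C\tau\epsilon\|d\|.$$

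Since $d\to0$, it follows that

$$\|d^\perp\|\le C\tau\epsilon\|d\|. \tag{4.6}$$

We can now bound the step size. Let $\alpha\in(0,1]$ and $j\in J$. The segment $[x,x+\alpha d]$ lies within $\tau\epsilon+\alpha\|d\|$ of $z$. Lebourg's mean value theorem [4], (A1), and (4.6) give

$$c^j(x+\alpha d)\le c^j(x)+\alpha(a^j)^Td+C\alpha(\tau\epsilon+\alpha\|d\|)\|d\|.$$

By (4.5) and (4.6), we may replace $(a^j)^Td$ by $\sigma_j(d)$ after increasing $C$. The inactive constraints remain negative on the segment. Lemma 3.5 and (4.4) therefore yield

$$\phi(x+\alpha d)-\phi(x)\le-\alpha\Delta+C_1\alpha(\tau+\alpha)\Delta,$$

with $C_1$ independent of $\tau$. Choose $\tau$ so that $2C_1\tau<1-\eta$. Every $\alpha\le\tau$ then passes the test (2.2), and the reduction in $\phi$ is at least $\eta\gamma\tau\Delta$.

Finally we compare $\Delta$ with $\Lambda$. The function $L:=\sum_J\bar\lambda^jc^j$ is $C^2$ on $S$, with $L(\bar x)=\phi(\bar x)$ and $\nabla_SL(\bar x)=0$. Consequently

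$$\phi(x)\le L(x)+\|c^A(x)\|_1\le\phi(\bar x)+C\big(\|z-\bar x\|^2+t+\|c^A(x)\|\big).$$

Since $\|z-\bar x\|\le2\|x-\bar x\|$, Lemma 4.4 and (4.4) give $\Lambda\le C(\Delta+t)$. As $t=o(\Lambda)$, we conclude that $\Lambda\le C\Delta$. On $\mathcal E_i$, the iteration is thus null or reduces $\phi$ by a fixed multiple of $\Lambda$. This completes Case 2. ∎

*Proof of Theorem 4.3.* On the stated event, $\epsilon_k\to0$, and $\phi(x_k)$ is eventually nonincreasing with limit $\phi(\bar x)$. By (3.4), the step lengths tend to zero.

Fix a small $r>0$. By Lemma 4.4, $\Delta_k$ is bounded away from zero over the large $k$ with $r\le\|x_k-\bar x\|\le2r$. By (3.4), the steps taken from this annulus have finite total length. The iterates can therefore cross the annulus only finitely often. Since $\bar x$ is a cluster point and $r$ is arbitrary, $x_k\to\bar x$.

Now suppose that $\bar x$ is strictly nondegenerate. At each sufficiently late null iteration, Lemma 4.4 gives $\|x_k-\bar x\|\le C\epsilon_k$. Hence

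$$\phi(x_{k+1})-\phi(\bar x)\le M\epsilon_{k+1}$$

for a deterministic constant $M$. This inequality persists until the next null iteration. Take $\kappa$ from Lemma 4.6 for this $M$. On our event, (4.1) holds for all large $k$.

Define indicators on the whole probability space as follows. Let $I_k=0$ if $\rho_k=\rho$, (4.1) holds, and iteration $k$ is neither null nor reduces $\phi$ by at least $\kappa\Lambda_k$. Otherwise let $I_k=1$. By Lemma 4.6, the conditional expectation of $I_k$ given the past is at least $\kappa$. The strong law for bounded martingale differences gives

$$\liminf_k\ \frac1k\sum_{l<k}I_l\ge\kappa\quad\text{almost surely}.$$

On our event, the product $\epsilon_k\Lambda_k$ is eventually positive and nonincreasing. For large $k$ with $I_k=1$, it is multiplied by at most $\chi:=\max\{\beta_\epsilon,1-\kappa\}$. Thus $\epsilon_k\Lambda_k=O(\chi^{\kappa k/2})$. Since $\Lambda_k\le(M+1)\epsilon_k$, we get $\Lambda_k=O(\chi^{\kappa k/4})$.

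For large $k$ we have $\epsilon_k\le\sqrt{\Lambda_k}$, and (3.4) gives $\|x_{k+1}-x_k\|\le C\sqrt{\Lambda_k}$. Summing the steps proves (3.1) with $q=\chi^{\kappa/8}$. ∎

## 5. Generic nondegeneracy

We return to the family (1.2), with $c^0,\dots,c^m$ denoting the unperturbed functions. Let $\mathcal P:=\{\rho_0\beta_\rho^i:i\ge0\}$.

**Proposition 5.1.** *For almost every $(w,b)$, the following hold at every feasible point $\bar x$ of (1.2), where $A$ denotes its active set.*

(a) *If $\sum_A\lambda^jg^j=0$ with $g^j\in\partial c^j(\bar x)$, then $\lambda^A=0$.*

(b) *If $\rho\in\mathcal P$ and $0\in\rho(\partial f(\bar x)-w)+\sum_A\bar\lambda^j\partial c^j(\bar x)$ with all $\bar\lambda^j\in[0,1]$, then $\bar x$ is nondegenerate for the penalty function $\phi_\rho$ of (1.2).*

(c) *If the point in* (b) *is an MP-KKT point, then it is strictly nondegenerate.*

The combination of stratification and Sard's theorem follows [10]. Additional work is needed for (A2), (N2), and (N3), particularly because we assume neither Clarke regularity nor minimality.

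**Lemma 5.2.** *There is a finite partition of $\mathbb R^n$ into definable $C^{n+1}$ manifolds such that, on each member $S$, every $c^j$ is $C^{n+1}$, satisfies* (A1) *at every point, and satisfies* (A2) *at almost every point of $S$.*

*Proof.* For (A1) we argue as in [1, 6]. By Loi's theorem [19], the graph of $F:=(c^0,\dots,c^m)$ has a finite definable $C^{n+1}$ Verdier stratification. That is, if a stratum $Y$ meets the closure of another stratum $X$, then locally every unit tangent vector to $Y$ at $p$ is within $C\|p-p'\|$ of the tangent space to $X$ at $p'$. Since $F$ is locally Lipschitz, the strata project onto manifolds that partition $\mathbb R^n$ and on which $F$ is $C^{n+1}$.

On an open stratum, (A1) is immediate. For any other stratum $S$, take $z\in S$, a unit vector $u\in T(z)$, and a nearby point $y$ in an open stratum. The vector $(u,D(F|_S)(z)u)$ is within $C\|y-z\|$ of the graph of $DF(y)$. Hence

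$$\|DF(y)u-D(F|_S)(z)u\|\le C\|y-z\|.$$

The union of the open strata has full measure, so taking limits and convex hulls gives (A1).

For (A2), fix $j$ and $u\in\mathbb Q^n$. The function $(z,t)\mapsto c^j[z,t](u)$ is definable and continuous on $S\times(0,1)$, and it is bounded near each point of $S\times\{0\}$. The frontier of its graph has dimension at most $\dim S$. Outside a subset of $S$ of lower dimension, its set of cluster values at $(z,0)$ is therefore finite.

By continuity and local connectedness, that set of cluster values is also a nested intersection of compact intervals. So it is a single point, necessarily $(c^j)'(z;u)$. Take the union of the exceptional sets over rational $u$, and use Lipschitz continuity in $u$. ∎

For the next two lemmas, let $S$ be a definable manifold adapted at $\bar x$ to $c^j$ for $j\in J$. Let $\Gamma^j(u)$ be the convex hull of all limits of $\nabla c^j(z_i+t_iu_i)$, where

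$$z_i\to\bar x\text{ in }S,\qquad t_i\downarrow0,\qquad u_i\to u,\qquad z_i+t_iu_i\in\mathcal D^j.$$

This set-valued map is definable, and $\Gamma^j(su)=\Gamma^j(u)$ for $s>0$. The following chain rule is related to Schechtman's theorem on limits of gradients [21]. Here the base point $z_i$ also moves.

**Lemma 5.3.** *If $u(s)$ and $g(s)\in\Gamma^j(u(s))$ are definable on an interval, then $(h^j\circ u)'(s)=g(s)^Tu'(s)$ for all but finitely many $s$.*

*Proof.* We use a preliminary fact. Suppose that a definable real function $a(s,t)$ converges pointwise to a finite limit $a_0(s)$ as $t\downarrow0$. Then, for all but finitely many $s$, the function is $C^1$ near $(s,t)$ for small $t$, and $\partial_sa(s,t)\to a_0'(s)$.

Indeed, smoothness follows from cell decomposition. The difference $\partial_sa-a_0'$ has a limit in $[-\infty,\infty]$ by monotonicity. If this limit were nonzero for infinitely many $s$, cell decomposition would give a rectangle $[s_1,s_2]\times(0,t_1)$ on which the difference has one sign and is bounded away from zero. Integration in $s$ would then contradict pointwise convergence.

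To prove the lemma, we may assume by Carathéodory's theorem and definable choice that each $g(s)$ is one of the limits defining $\Gamma^j(u(s))$. Consider

$$\inf\big\{\|z-\bar x\|+\|y-u(s)\|+\|\nabla c^j(z+ty)-g(s)\|\ :\ z\in S,\ z+ty\in\mathcal D^j\big\}.$$

For each $s$, this definable function of $t$ has lower limit zero as $t\downarrow0$, and hence limit zero. Choose definable $z(s,t)$ and $y(s,t)$ attaining the infimum to within $t$. Then $z\to\bar x$, $y\to u(s)$, and $\nabla c^j(z+ty)\to g(s)$. By (A2),

$$a(s,t):=c^j[z,t](y)\to h^j(u(s)).$$

For all but finitely many $s$, and for small $t$,

$$\partial_sa=\nabla c^j(z+ty)^T\partial_sy+\frac1t\big(\nabla c^j(z+ty)-\nabla_Sc^j(z)\big)^T\partial_sz .$$

Since $\partial_sz\in T(z)$, condition (A1) bounds the last term in absolute value by $C\|y\|\|\partial_sz\|$. The preliminary fact gives $\partial_sz\to0$, $\partial_sy\to u'(s)$, and $\partial_sa\to(h^j\circ u)'(s)$. Passing to the limit proves the lemma. ∎

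**Lemma 5.4.** *For $\mu\in\mathbb R^J$, the set*

$$E(\bar x,\mu):=\bigcup_{u\in N,\ \|u\|=1}P_N\sum_J\mu^j\Gamma^j(u)$$

*is null in $N$. For each $e\in N\setminus E(\bar x,\mu)$ there is $\delta>0$ such that*

$$\Big\|P_N\sum_J\mu^jg^j-e\Big\|\ge\delta$$

*whenever $x\notin S$ is near $\bar x$ and $g^j\in\partial_{\delta\operatorname{dist}(x,S)}c^j(x)$ for $j\in J$.*

*Proof.* If $N=\{0\}$, there is nothing to prove.

Suppose that the second assertion fails for some $e\in N$. Take violating points $x_i\to\bar x$ for $\delta=1/i$. Write $x_i=z_i+t_iu_i$, where $z_i$ is a nearest point of $S$ and $\|u_i\|=1$. Along a subsequence, $u_i\to u\in N$. By Carathéodory's theorem and the gradient formula for the Clarke subdifferential, limits of elements of $\partial_{t_i/i}c^j(x_i)$ lie in $\Gamma^j(u)$. Hence $e\in E(\bar x,\mu)$.

Now suppose that the definable set $E(\bar x,\mu)$ is not null. It then has interior in $N$. Put $h:=\sum_J\mu^jh^j$. By definable choice and cell decomposition, on some open subset of $N$ there are definable $C^1$ maps $u(e)\in N$ and $g^j(e)\in\Gamma^j(u(e))$ such that $h\circ u$ is $C^1$ and

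$$\|u(e)\|=1,\qquad e=P_N\sum_J\mu^jg^j(e).$$

Lemma 5.3, applied along the ray through $u(e)$, gives

$$h(u(e))=e^Tu(e).$$

The same lemma, applied along segments in the variable $e$ and extended by continuity, gives

$$D(h\circ u)(e)\,e'=e^TDu(e)\,e'\qquad(e'\in N).$$

Differentiating the first identity and subtracting the second yields $u(e)^Te'=0$ for all $e'\in N$. Taking $e'=u(e)$ gives a contradiction. ∎

*Proof of Proposition 5.1.* Fix a stratum $S$ from Lemma 5.2 and a set $A\subset\{1,\dots,m\}$. Put $J:=\{0\}\cup A$ and $\mu^0:=1$. The triples $(x,e,\mu)$ with $x\in S$, $e\in N(x)$, and $\mu\in\mathbb R^A$ form a $C^1$ manifold of dimension $n+|A|$. On it, define the $C^1$ map

$$\Psi(x,e,\mu):=\Big(e+\sum_J\mu^j\nabla_Sc^j(x),\ c^A(x)\Big)\in\mathbb R^n\times\mathbb R^A .$$

Let $Z$ be the set of triples with at least one of the following properties.

1. Condition (A2) fails at $x$ for some $j$.
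2. We have $\rho\mu^j\in\{0,1\}$ for some $j\in A$ and $\rho\in\mathcal P$.
3. We have $e\in E(x,\mu)$.
4. The vector $e$ belongs to $Q:=P_{N(x)}\sum_J\mu^j\partial^\diamond c^j(x)$, but it is not interior in $N(x)$ to any polytope $P_{N(x)}\sum_J\mu^j\operatorname{conv}Y^j$ with $Y^j\subset R^j(x)$ and $|Y^j|\le n_j+1$.

The first two properties define null sets. The last two define definable, hence measurable, sets. By Lemma 5.4 and Fubini's theorem, the third set is null.

For the fourth, fix $(x,\mu)$ and a countable dense subset of each $R^j(x)$. Consider the countably many polytopes whose sets $Y^j$ come from these subsets. By Carathéodory's theorem, their union is a convex dense subset of $Q$, so it contains the interior of $Q$. An exceptional $e$ therefore lies on the boundary of $Q$ or of one of these polytopes. These boundaries are null in $N(x)$. Thus $Z$ is null, and so is $\Psi(Z)$.

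For each of the finitely many pairs $(S,A)$, discard every $(w,b)$ such that:

- $(w,b^A)$ belongs to $\Psi(Z)$ or is a critical value of $\Psi$; or
- $A\ne\emptyset$ and $b^A$ is a critical value of $c^A|_S$.

By Sard's theorem, the discarded set is null. Fix a remaining pair $(w,b)$ and a feasible point $\bar x$, with stratum $S$ and active set $A$.

The vectors $\nabla_Sc^j(\bar x)$, $j\in A$, are linearly independent. By (A1), $P_T\partial c^j(\bar x)=\{\nabla_Sc^j(\bar x)\}$. This proves (a).

For (b), put $\mu:=\bar\lambda/\rho$ and $e:=P_Nw$. Projecting the assumed inclusion onto $T$ gives $\Psi(\bar x,e,\mu)=(w,b^A)$. So $(\bar x,e,\mu)\notin Z$, and $\Psi$ has a Lipschitz local inverse there.

Conditions (A1) and (A2) are unaffected by adding affine functions, so $S$ is adapted to the perturbed data. Exclusion of property 2 gives $0<\bar\lambda^j<1$ for $j\in A$. For $z\in S$ near $\bar x$ and $\tilde\mu$ near $\mu$,

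$$\Psi(z,P_{N(z)}w,\tilde\mu)-(w,b^A)=\Big(\sum_J\tilde\mu^j\nabla_Sc^j(z)-P_{T(z)}w,\ \ c^A(z)-b^A\Big).$$

Up to a factor $\rho$ in the first component, this is the residual in (N1) for problem (1.2). The Lipschitz inverse thus gives (N1). Exclusion of property 3, together with Lemma 5.4, gives (N2).

For (c), projection onto $T$ shows that the MP-KKT multipliers must equal $\mu$. Hence $e\in Q$. Exclusion of property 4 then gives (N3), since the perturbation translates $R^0(\bar x)$ by $-w$. ∎

*Proof of Theorem 3.3.* Fix $(w,b)$ as in Proposition 5.1, and again absorb it into $f$ and $c$. By Lemma 3.7, we need only consider bounded runs with $\mathcal K$ infinite.

After $i$ null iterations, $\epsilon_k=\epsilon_0\beta_\epsilon^i$ and $\theta_k\ge\theta_0\beta_\theta^i$. Assumption 3.2 therefore gives $\epsilon_k^2/\theta_k\to0$. Also $\Delta_k\to0$ along $\mathcal K$.

Every infinite subset of $\mathcal K$ has a subsequence along which $(x_k,\rho_k,\lambda_k)$ converges to some $(\bar x,\rho_*,\bar\lambda)$. By (3.2), (3.3), and upper semicontinuity of the Clarke subdifferential,

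$$0\in\rho_*\partial f(\bar x)+\sum_{j=1}^m\bar\lambda^j\partial c^j(\bar x),\qquad\bar\lambda^jc^j(\bar x)=c^j(\bar x)_+\quad(j\ge1). \tag{5.1}$$

Suppose first that the penalty parameter is reduced infinitely often. Then $\rho_k\to0$. There is an index $j$ such that $c^j(x_k)>\theta_k/m$ at infinitely many of these reductions. Along those iterations, (3.3) gives

$$1-\lambda_k^j\le m\nu\epsilon_k^2/\theta_k\to0 .$$

We obtain (5.1) with $\rho_*=0$ and $\bar\lambda^j=1$. By Proposition 5.1(a), the point $\bar x$ is infeasible. This is case (a).

Otherwise $\rho_k=\rho_*\in\mathcal P$ for all large $k$, and $v(x_k)\le\theta_k\to0$ for large $k\in\mathcal K$. The point $\bar x$ in (5.1) is then feasible, and so it is a KKT point. By Proposition 5.1 it is nondegenerate, and it is strictly nondegenerate if it is an MP-KKT point.

Only countably many pairs $(\bar x,\rho_*)$ can arise, because the preimage of a regular value under each $\Psi$ is discrete. We may therefore apply Theorem 4.3 to all of them outside one event of probability zero. This gives case (b).

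Finally, let $\bar x$ be a local minimizer. If zero were not in $\operatorname{conv}\bigcup_J\partial^\diamond c^j(\bar x)$, separation would give a direction $u$ with $h^j(u)<0$ for all $j\in J$. This contradicts minimality. So zero is such a convex combination. By Proposition 5.1(a), the objective has positive weight in it, and $\bar x$ is an MP-KKT point. For the three classes of functions named in the theorem, $\partial^\diamond=\partial$, so every KKT point is an MP-KKT point. ∎

## 6. Conclusion

On almost every perturbation of a tame Lipschitz problem, bounded runs of SQP-GS that avoid infeasible stationary cluster points converge with probability one. They converge linearly at every MP-KKT limit, and in particular at every local minimizer. The proof uses two features of the design in [5]. Independent sampling makes favorable samples for the different functions occur together. The threshold $\nu\epsilon^2$ keeps the model reduction large enough to absorb the error in a favorable tangential step.

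Two aspects of the result cannot be improved. First, $\epsilon_k\ge\epsilon_0\beta_\epsilon^k$, so the quantity in (3.1) cannot converge superlinearly. Second, an exceptional set is necessary. For $f(x)=x^4$ and $m=0$, each step has length $O(|x_k|^3)$, so a small nonzero starting point does not give linear convergence.

Several questions remain open. Our value of $q$ comes from compactness arguments and may be very close to one in high dimensions. We count iterations, subproblems, and gradients, but not the function values used in backtracking. We do not treat equality constraints. Finally, for functions that are not Clarke regular, we prove convergence but no rate when the limit is a KKT point that fails the Michel–Penot condition. Under the generic conditions above, such a point is never a local minimizer.
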